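# Convex Functions and Unique Sink Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every differentiable strictly convex function on $\mathbb{R}^n$ that attains its minimum induces a unique sink orientation (USO) of the $n$-cube. Gärtner and Schurr used the quadratic case of this construction to associate a USO with every linear program. We ask which USOs the general construction produces.

We show that they are exactly the orientations *inherited*, in the sense of Szabó and Welzl, from LP-induced USOs of higher dimension, and we describe them by bilinear inequalities. We then prove that recognizing them is complete for the existential theory of the reals. This holds when the input lists all $n2^{n-1}$ edges, and even if the orientation is acyclic and has property L.

## 1 Introduction

Minimizing a convex function over the nonnegative orthant involves a combinatorial choice: we have to find out which variables are positive at the optimum. Let us call $f:\mathbb{R}^n\to\mathbb{R}$ an *objective* if it is continuously differentiable, strictly convex, and attains its minimum. For $J\subseteq[n]$, let $x^J$ be the minimizer of $f$ over the space $\mathbb{R}^J$ of vectors that vanish outside $J$. Gärtner and Schurr [7] show that

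$$J\setminus\{j\}\to J\quad:\Leftrightarrow\quad x^J_j>0 \tag{1.1}$$

defines a *unique sink orientation* (USO) of the $n$-cube, meaning that every nonempty face has exactly one sink. We call a USO *convex* if some objective induces it.

For a linear program (LP) $\max\{c^Tx\mid Ax=b,\ x\ge 0\}$, they apply this to

$$f_\varepsilon(x)=\|Ax-b\|^2-2\varepsilon c^Tx+\varepsilon^2\|x\|^2. \tag{1.2}$$

The orientation is the same for all small $\varepsilon>0$, and the sink of this *LP-induced* USO solves the LP. Only quadratic functions are needed here, so it is natural to ask what the other objectives contribute. *Which USOs are convex?*

Our first answer is that they are all present in linear programming already. Split the directions of a USO into visible and hidden ones, and represent every face spanned by the hidden directions by its sink. The result is the *inherited* USO on the visible directions. It is the orientation on which the outer level of the product algorithm of Szabó and Welzl operates [18].

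**Theorem 1.1.** *For an orientation of the $n$-cube, $n\ge1$, the following are equivalent.*

*(i) It is a convex USO.*

*(ii) It is inherited from an LP-induced USO.*

*(iii) It has a certificate: an order of the vertices together with a real solution of the bilinear inequalities in Definition 3.1.*

*The LP in (ii) can be chosen feasible and bounded, with $O(n2^n)$ variables.*

One would like to replace the real numbers in (iii) by a combinatorial condition. Our main result is an obstruction to this. Recall that $\exists\mathbb{R}$ is the class of problems that reduce in polynomial time to solving polynomial equations and inequalities over the reals. It contains **NP** [13].

**Theorem 1.2.** *Given the list of all $n2^{n-1}$ directed edges of a USO, it is $\exists\mathbb{R}$-complete to decide whether the USO is convex. The problem remains $\exists\mathbb{R}$-hard for acyclic USOs with property L.*

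Property L is recalled in Section 3. Unless $\mathbf{NP}=\exists\mathbb{R}$, convexity of a USO therefore has no finite witnesses that can be checked in time polynomial in the size of the whole cube. The proofs also have the following unconditional consequences.

- There are at least $2^{2^n-1}$ convex USOs of the $n$-cube. Some violate the Holt–Klee condition, and some need $\Omega(2^{n/3})$ variables in Theorem 1.1(ii) (Corollary 4.1).
- For every even $n\ge10$, there is an acyclic USO with property L that is not convex, although all its faces of dimension at most $n-6$ are (Corollary 6.1).
- For infinitely many $n$, there is a convex USO for which every rational LP in Theorem 1.1(ii) has encoding length $2^{2^{\Omega(n)}}$ (Corollary 6.2).

The running time in [7] has been superseded by the strongly polynomial LP algorithms announced in 2026, see [19]. Much less is known about which orientations come from geometry. Nondegenerate quadratic objectives induce only $2^{O(n^3)}$ USOs [4], and these satisfy the Holt–Klee condition [6] and property L [5]. Both conditions are far from sufficient. Within the special family of Matoušek USOs, those that come from P-matrix linear complementarity problems have been characterized [8]. We know of no earlier study of the class defined by arbitrary objectives.

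The closest relatives of Theorem 1.2 start, as we do, from Mnëv's theorem [14, 17] or from nonstretchable pseudoline arrangements. Lawrence [11] used such an arrangement to construct a lopsided set that is not the set of orthants met by a convex set; see [3] for the connection between lopsided sets and USOs. Borzechowski et al. [2] proved that realizability of two-dimensional *grid* USOs by generalized complementarity problems is $\exists\mathbb{R}$-complete. These constructions spend one coordinate, or one row or column of the grid, per pseudoline. On a cube, one coordinate per pseudoline gives an instance of exponential size. Our task is to fit an arbitrary configuration of $r$ points into a cube of dimension $O(\log r)$, and to orient all edges of that cube without knowing the coordinates of the points.

The paper is organized as follows. Section 2 collects the facts about USOs that we need. Sections 3 and 4 prove Theorem 1.1. Section 5 rewrites point configurations as sparse systems of bilinear inequalities. Section 6, the core of the paper, stores such a system in a cube of logarithmic dimension. Section 7 discusses what remains open.

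## 2 Unique sink orientations

The vertices of the cube over a finite set $N$ are the subsets of $N$, and its faces are the intervals $[I,J]$. We describe an orientation by signs: $\sigma(J)_j=+1$ if the edge in direction $j$ is incoming at $J$, and $\sigma(J)_j=-1$ if it is outgoing. An edge points *up* if it points to the larger set.

We use two results of Szabó and Welzl [18]. First, $\sigma$ is a USO if and only if for all $J\ne K$, some $j$ in the symmetric difference of $J$ and $K$ satisfies $\sigma(J)_j\neq\sigma(K)_j$. Second, let $\sigma$ be a USO over the disjoint union $[n]\cup W$, and let $S_J$ be the sink of $[J,J\cup W]$. Then

$$\sigma'(J)_j:=\sigma(S_J)_j,\qquad J\subseteq[n],\ j\in[n],$$

is a USO over $[n]$. This is the inherited USO.

Now let $f$ be an objective. It has a sublevel set consisting of one point, so all its sublevel sets are bounded, and the points $x^J$ exist. Put $g^J=\nabla f(x^J)$. Then $x^J$ vanishes outside $J$, and $g^J$ vanishes on $J$. By [7, Lemma 4.1], the orientation (1.1) satisfies

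$$\sigma(J)_j=+1\quad\Leftrightarrow\quad\begin{cases}x^J_j>0,& j\in J,\\ g^J_j\ge0,& j\notin J.\end{cases} \tag{2.3}$$

Moreover, if $S$ is the sink of $[I,J]$, then $x^S$ minimizes $f$ subject to $x\in\mathbb{R}^J$ and $x_{J\setminus I}\ge0$ [7, proof of Theorem 4.1]. We make no nondegeneracy assumptions.

**Lemma 2.1.** *Let $f$ be an objective on $\mathbb{R}^n\times\mathbb{R}^W$. Then $F(x)=\min_{y\ge0}f(x,y)$ is an objective on $\mathbb{R}^n$, and its USO is the one inherited from the USO of $f$.*

*Proof.* The minimum is attained for every $x$, and strict convexity and the existence of a minimizer carry over from $f$ to $F$. Suppose that $F(x_0)=f(x_0,y_0)$ with $y_0\ge0$. Since $F\le f(\cdot,y_0)$, every subgradient of $F$ at $x_0$ is also a subgradient of $f(\cdot,y_0)$. Hence $F$ is differentiable, with $\nabla F(x_0)=\nabla_xf(x_0,y_0)$. Being convex, it is then continuously differentiable.

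The point belonging to the sink $S_J$ minimizes $f$ subject to $x\in\mathbb{R}^J$ and $y\ge0$. Its $x$-part therefore minimizes $F$ over $\mathbb{R}^J$. So for $j\in[n]$, rule (2.3) tests the same number for $f$ at $S_J$ as for $F$ at $J$. ∎

Applied to $f_\varepsilon$ for small $\varepsilon$, this proves (ii)⇒(i) in Theorem 1.1.

## 3 Certificates

**Definition 3.1.** *A* certificate *for an orientation $\sigma$ over $N$ consists of a linear order $<$ of the vertices and vectors $z^J\in\mathbb{R}^N$, $J\subseteq N$, such that $z^J_j$ has sign $\sigma(J)_j$ for all $J$ and $j$, and*

$$\langle J,K\rangle:=\sum_{j\in K\setminus J}z^J_jz^K_j<0\qquad\text{whenever } J<K. \tag{3.4}$$

A certificate for $\sigma$ restricts to a certificate for each face of $\sigma$.

**Lemma 3.1.** *Every convex USO has a certificate.*

*Proof.* Order the vertices by decreasing value $f(x^J)$. Break ties by increasing cardinality, and then arbitrarily. Put $z^J_j=x^J_j-\delta$ for $j\in J$, and $z^J_j=g^J_j+\delta$ for $j\notin J$. For small $\delta>0$, these numbers have the signs prescribed by (2.3).

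Let $J<K$. If $x^J\ne x^K$, strict convexity gives

$$0\ \ge\ f(x^K)-f(x^J)\ >\ (g^J)^T(x^K-x^J)=\sum_{j\in K\setminus J}g^J_jx^K_j,$$

so (3.4) holds for small $\delta$. If $x^J=x^K$, then $|K|\ge|J|$, so $K\setminus J$ is nonempty. Each $j\in K\setminus J$ satisfies $x^K_j=x^J_j=0$ and $g^J_j=g^K_j=0$. Thus every term of (3.4) equals $-\delta^2$. ∎

**Forgetting the numbers.** A negative sum has a negative term. Accordingly, we call a linear order of the vertices *admissible* for $\sigma$ if for all $J<K$, there is $j\in K\setminus J$ with $\sigma(J)_j\ne\sigma(K)_j$. The order of a certificate is admissible. Every admissible order extends set inclusion, because $J<K$ requires $K\setminus J\neq\emptyset$.

The *L-graph* of a vertex $V$ has node set $N\setminus V$, and it has an arc $(i,j)$, $i\ne j$, whenever $\sigma(V)_j\ne\sigma(V\cup\{i\})_j$. *Property L* says that all L-graphs are acyclic [5].

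**Lemma 3.2.** *An orientation with an admissible order is a USO with property L.*

*Proof.* The Szabó–Welzl criterion holds by definition. If $(i,j)$ is an arc at $V$, then $\sigma(V\cup\{i\})_j=\sigma(V\cup\{j\})_j$, so admissibility forces $V\cup\{j\}<V\cup\{i\}$. Hence the arcs cannot form a cycle. ∎

## 4 From certificates to linear programs

We first assign values to the vertices. The argument is the one behind Afriat's theorem on revealed preferences [1].

**Lemma 4.1.** *Given a certificate over $[n]$, there are numbers $v_J$ and $\mu_J>0$ with $v_{[n]}=1$ and*

$$v_K>v_J+\mu_J\langle J,K\rangle\qquad\text{for all }J\ne K. \tag{4.5}$$

*Proof.* The last vertex in the order is $[n]$. Set $v_{[n]}=\mu_{[n]}=1$ and proceed backwards. On reaching $J$, first choose $v_J$ larger than $v_K+\mu_K\langle K,J\rangle$ for all $K>J$. Then choose $\mu_J$ so large that (4.5) holds for all $K>J$. This is possible by (3.4). ∎

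*Proof of Theorem 1.1.* It remains to show (iii)⇒(ii). Write $z^J=x^J+g^J$, where $x^J$ is supported on $J$ and $g^J$ on its complement. Then $(g^J)^Tx^K=\langle J,K\rangle$. Define

$$\varphi(x)=\max_{J\subseteq[n]}\Big(v_J+\mu_J(g^J)^Tx+\eta\|x-x^J\|_\infty\Big).$$

By (4.5), we can fix $\eta>0$ so small that $\varphi(x^K)=v_K$ for all $K$. The term $J=K$ alone shows that

$$\varphi(x)\ge v_K+\eta\|x-x^K\|_\infty,\qquad x\in\mathbb{R}^K. \tag{4.6}$$

Taking $K=[n]$, we see that $\varphi\ge1$ everywhere.

The function $\varphi$ is the maximum of $m=n2^{n+1}$ affine functions $\ell_1,\dots,\ell_m$. Consider the LP

$$\begin{array}{ll}\max & -t\\ \text{s.t.}& \ell_i(x)+y_i-t=0,\quad i\in[m],\\ & x,y,t\ge0.\end{array}$$

It is feasible and bounded, and it has $n+m+1$ variables. Dividing (1.2) by $2\varepsilon$ does not change the orientation. So by Lemma 2.1, the USO inherited on the $x$-directions is, for small $\varepsilon$, the one induced by

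$$F_\varepsilon(x)=\min_{y,t\ge0}\Big(t+\frac1{2\varepsilon}\sum_{i=1}^m(\ell_i(x)+y_i-t)^2+\frac\varepsilon2\|(x,y,t)\|^2\Big).$$

Choosing $t=v_K$ and $y_i=v_K-\ell_i(x^K)$ gives $F_\varepsilon(x^K)\le v_K+O(\varepsilon)$. For a lower bound, keep only $t$ and one summand with $\ell_i(x)=\varphi(x)$. Since $\rho^2/(2\varepsilon)\ge\rho-\varepsilon/2$ for all real $\rho$, we get $F_\varepsilon(x)\ge\varphi(x)-\varepsilon/2$ for all $x$.

Together with (4.6), the two bounds show that the minimizer of $F_\varepsilon$ over $\mathbb{R}^K$ is within distance $O(\varepsilon)$ of $x^K$. For $j\in K$ and small $\varepsilon$, its $j$-th coordinate thus has the sign of $x^K_j$, which is $\sigma(K)_j$. By (1.1), $F_\varepsilon$ induces $\sigma$. ∎

Here is a first application. An orientation is *recursively combed* if for every $k$, in every face spanned by the directions $1,\dots,k$, the edges in direction $k$ all point up or all point down. There are $2^{2^n-1}$ such orientations, see [12, 5]. The *Holt–Klee condition* asks for $k$ internally disjoint directed paths from source to sink in every $k$-face.

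**Corollary 4.1.** *Every recursively combed orientation is convex. There is a convex USO of the 3-cube that violates the Holt–Klee condition. There are convex USOs of the $n$-cube for which every LP in Theorem 1.1(ii) has $\Omega(2^{n/3})$ variables.*

*Proof.* Order the vertices by $\sum_{j\in J}2^j$, and put $z^J_j=2^j\sigma(J)_j$. If $J<K$, the largest element $k$ of their symmetric difference lies in $K$. It contributes $-4^k$ to (3.4), which outweighs all other terms.

In the 3-cube, let all edges point up except $\{1,2\}\to\{2\}$ and $\{1,3\}\to\{3\}$. This is recursively combed, with source $\emptyset$ and sink $\{1,2,3\}$. Paths through $\{2\}$ and through $\{3\}$ must both continue to $\{2,3\}$, so the Holt–Klee condition fails.

For the last claim we count as in [4]. By Cramer's rule, the USO of a quadratic objective in $k$ variables is determined by the signs of $k2^{k-1}$ polynomials of degree at most $k$ in its $O(k^2)$ coefficients. There are $2^{O(k^3)}$ such sign patterns, zeros included [13, Theorem 3.7]. Thus LPs with at most $k$ variables yield $2^{O(k^3)}$ inherited USOs, and we need $2^{2^n-1}$. ∎

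## 5 Sign systems

We now turn to Theorem 1.2. The reduction passes through the following intermediate problem.

**Definition 5.1.** *A* sign system *in dimension $d$ consists of disjoint finite sets $P$ (points) and $H$ (constraints), a nonzero vector $\tau_u\in\{-1,0,1\}^d$ for each $u\in P\cup H$, and a set $P_h\subseteq P$ of size 2 or 3 for each $h\in H$, such that*

*(a) $|P_h\cap P_{h'}|\le1$ for $h\ne h'$, and*

*(b) for every $p\in P_h$, there is an $i$ with $\tau_{p,i}=\tau_{h,i}\ne0$.*

*A* solution *assigns to each $u$ a vector $w_u\in\mathbb{R}^d$ with sign vector $\tau_u$, in such a way that $w_h^Tw_p>0$ whenever $p\in P_h$.*

**Lemma 5.1.** *Solvability of sign systems in dimension 3 is $\exists\mathbb{R}$-hard.*

*Proof.* It is $\exists\mathbb{R}$-complete to decide whether there are points $Q_0,\dots,Q_r$ in the plane such that every triple has a prescribed orientation, clockwise or counterclockwise [14, 17]; see [13] for an exposition.

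We may assume that $(Q_0,Q_i,Q_j)$ is prescribed to be counterclockwise for all $0<i<j$. Indeed, a realizable instance has such a labeling, with $Q_0$ a vertex of the convex hull. We can search for the labeling in polynomial time, and output a fixed unsolvable system if there is none. A projective transformation now sends $Q_0$ to vertical infinity and preserves the orientations of the other triples. Conversely, $Q_0$ can be restored as a point $(0,T)$ with $T$ large. We arrive at the following question:

> Given signs $\chi(i,j,k)$ for $1\le i<j<k\le r$, are there points $Q_1,\dots,Q_r$ with strictly increasing $x$-coordinates such that $Q_j$ is strictly above the line $Q_iQ_k$ if $\chi(i,j,k)=+1$, and strictly below it otherwise?

Every $p\in P$ will have a *color* $c_p=\pm1$ and the sign vector $c_p(1,1,1)$. We read $w_p$ as the point $(w_{p,1}/w_{p,3},\,w_{p,2}/w_{p,3})$ of the open positive quadrant. We read $w_h$ as the affine function $w_{h,1}x+w_{h,2}y+w_{h,3}$. Then $w_h^Tw_p>0$ says that this function has sign $c_p$ at $p$.

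*Comparisons.* Let $p$ and $q$ have opposite colors. The constraint with $P_h=\{p,q\}$ and $\tau_h=c_q(1,0,-1)$ can be satisfied exactly if $p$ has a smaller $x$-coordinate than $q$. With $\tau_h=c_q(0,1,-1)$, the same holds for the $y$-coordinate. To compare two points of arbitrary colors, we link them by a chain of such constraints. The chain always passes through one or two new points, chosen so that the colors alternate.

We start with points $Q_1,\dots,Q_r$ of color $+1$, and with comparisons stating that their $x$-coordinates increase.

*Triples.* For each triple $i<j<k$ we add three new points: $q_j$ of color $\chi(i,j,k)$, and $q_i,q_k$ of the opposite color. We add a constraint with $P_h=\{q_i,q_j,q_k\}$ and $\tau_h=(-1,1,1)$. It asks for a line of positive slope and negative intercept that has the points of color $+1$ above it and those of color $-1$ below it. For $s\in\{i,j,k\}$, we also add two comparisons. They place $Q_s$ to the upper left of $q_s$ if $q_s$ has color $+1$, and to the lower right otherwise.

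Condition (a) holds because all chains and triples use their own new points. Condition (b) holds because every $\tau_h$ has entries of both signs. The system has size $O(r^3)$.

In a solution, $Q_s$ is on the same side of the line of a triple as $q_s$. So this line separates $Q_j$ from $Q_i$ and $Q_k$, with $Q_j$ on the side given by $\chi(i,j,k)$. As the $x$-coordinates increase, the points $Q_1,\dots,Q_r$ realize $\chi$.

Conversely, take a realization in which all $x$-coordinates exceed 1. For each triple, shift the line $Q_iQ_k$ slightly towards $Q_j$. Apply the shear $(x,y)\mapsto(x,y+T(x-1))$ with $T$ large. Then all points lie in the positive quadrant, and all lines have positive slope and negative intercept. Place each $q_s$ close to $Q_s$ in the required direction, and fill in the chains. This gives a solution. ∎

## 6 Sign systems in the cube

Fix a sign system. Put $D=[d]$, and let $D_u\subseteq D$ be the support of $\tau_u$. All vectors $w_u$ will share the same $d$ cube directions. We keep them apart by storing them in different faces, selected by a set $E$ of further directions.

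**Addresses.** Given sets $Z_p\subseteq E$ for $p\in P$, write

$$Z_h=\bigcup_{p\in P_h}Z_p\quad(h\in H),\qquad P(Z)=\{p\in P\mid Z_p\subseteq Z\}\quad(Z\subseteq E).$$

The sets form an *addressing* if $P(Z_p)=\{p\}$ and $P(Z_h)=P_h$ for all $p$ and $h$. Short addressings come from superimposed codes [10].

**Lemma 6.1.** *If $|P|\ge2$, an addressing with $|E|=64\lceil\log_2|P|\rceil$ can be computed in polynomial time.*

*Proof.* Let $k=\lceil\log_2|P|\rceil$, and consider words of length $k$ over 64 letters. At most $2^k64^{2k/3}=32^k$ words agree with a given one in $k/3$ or more positions. So we can greedily select $2^k$ words, any two of which agree in fewer than $k/3$ positions. View them as $k$-element subsets of $E=[k]\times[64]$. None of them is contained in the union of three others. ∎

Fix an addressing. We classify the *addresses* $Z\subseteq E$ as follows.

- $Z$ is *low* if $P(Z)=\emptyset$.
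- $Z$ is *owned by $p$* if $P(Z)=\{p\}$.
- $Z$ is *owned by $h$* if $|P(Z)|\ge2$ and $P(Z)\subseteq P_h$. By (a), $h$ is unique.
- Otherwise, $Z$ is *high*.

We write the vertices of the cube over $N=E\cup D$ as $Z\cup Y$, with $Z\subseteq E$ and $Y\subseteq D$. Define an orientation $\sigma$ in which all edges point up, with one exception. If $Z$ is owned by $u$ and $\tau_{u,i}=-1$, then the edges of $[Z,Z\cup D]$ in direction $i$ point down. This orientation is acyclic: a cycle cannot change its address, and within one address, parallel edges point the same way.

Next we split the vertices into two parts. The vertex $Z\cup Y$ belongs to $\mathcal{L}$ if

$$\begin{array}{l} Z\text{ is high, or}\\ Z\text{ is owned by }p\in P\text{ and }Y\supseteq D_p,\text{ or}\\ Z\text{ is owned by }h\in H\text{ and }Y\cap D_h\ne\emptyset.\end{array} \tag{6.7}$$

All other vertices belong to $\mathcal{U}$. Let $<$ list first $\mathcal{U}$ and then $\mathcal{L}$. Each part is sorted by increasing $|Z|$, then by increasing $|Y|$, and then arbitrarily.

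**Lemma 6.2.** *The order $<$ is admissible for $\sigma$. If the sign system is solvable, then $\sigma$ has a certificate with this order.*

*Proof.* Let $J=Z\cup Y$ precede $K=Z'\cup Y'$. There are three cases.

*Case 1: $Z'\not\subseteq Z$.* The signs of $J$ and $K$ differ at every element of $Z'\setminus Z$.

*Case 2: $Z'\subseteq Z$, and the two addresses are equal or have the same owner.* We claim that $Y'\not\subseteq Y$. If $J$ and $K$ are in the same part, then $|Z|\le|Z'|$. Hence $Z=Z'$, $|Y|\le|Y'|$ and $Y\ne Y'$, and the claim follows. Otherwise $J\in\mathcal{U}$ and $K\in\mathcal{L}$. Both addresses use the same rule in (6.7), and this rule is monotone in $Y$, so the claim follows again. The signs of $J$ and $K$ differ at every element of $K\setminus J=Y'\setminus Y$.

*Case 3: neither of the above.* Then $Z'\subsetneq Z$, which is only possible if $J\in\mathcal{U}$ and $K\in\mathcal{L}$. So $Z'$ is not low and $Z$ is not high. Since $\emptyset\ne P(Z')\subseteq P(Z)$, both addresses are owned. Their owners differ, so $Z$ is owned by some $h$, and $Z'$ by some $p\in P_h$. By (6.7), we have $Y\cap D_h=\emptyset$ and $Y'\supseteq D_p$. Therefore

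$$D_p\cap D_h\ \subseteq\ K\setminus J\ \subseteq\ D. \tag{6.8}$$

The signs of $J$ and $K$ differ at the index provided by (b).

This proves admissibility. Now take a solution and a large number $M$. For an address $Z$, let $w^Z\in\mathbb{R}^N$ be equal to $M$ on $E$. On $D$, let it be $w_u$ with its zeros replaced by $1/M$ if $Z$ is owned by $u$, and the all-one vector if $Z$ has no owner. For $J=Z\cup Y$, put $z^J_j=w^Z_j$ if $j\in J$, and $z^J_j=-w^Z_j$ otherwise. These numbers have the correct signs, and

$$\langle J,K\rangle=-\sum_{j\in K\setminus J}w^Z_jw^{Z'}_j.$$

In Case 1, this is at most $-M^2+O(1)$. In Case 2, it is the negative of a nonempty sum of positive squares. In Case 3, it is $-w_h^Tw_p+O(1/M)$ by (6.8). So it is negative for large $M$. ∎

**Forcing the order.** We are not done, since a certificate for $\sigma$ is free to use a different order, one in which Case 3 never occurs. We remove this freedom by adding two directions $\alpha$ and $\beta$. The construction is in the spirit of the product and reorientation operations of Schurr and Szabó [16].

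For $J\subseteq N$, write $J\alpha$ for $J\cup\{\alpha\}$, and similarly $J\beta$ and $J\alpha\beta$. Define an orientation $\hat\sigma$ over $N\cup\{\alpha,\beta\}$ as follows. In the directions of $N$, the vertices $J$, $J\alpha$ and $J\alpha\beta$ get the signs $\sigma(J)$, while $J\beta$ gets the signs $\sigma(N\setminus J)$. This gives three identical copies of $\sigma$ and one mirror image. The remaining edges are

$$\begin{array}{ll} J\beta\to J\ \text{ and }\ J\beta\to J\alpha\beta & \text{for all }J,\\ J\alpha\beta\to J\alpha\to J&\text{for }J\in\mathcal{U},\\ J\to J\alpha\to J\alpha\beta&\text{for }J\in\mathcal{L}.\end{array}$$

**Lemma 6.3.** *The orientation $\hat\sigma$ is acyclic and has an admissible order. If $\sigma$ has a certificate with the order $<$, then $\hat\sigma$ has a certificate.*

*Proof.* The mirror image is acyclic, and no edge enters it. A cycle in the other three copies projects to a closed walk in $\sigma$, so it stays within one set $\{J,J\alpha,J\alpha\beta\}$. Such a set spans only a path. Hence $\hat\sigma$ is acyclic.

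Let $z$ be a certificate with the order $<$. Take $R$ large and $\delta=R^{-2}$. The following table divides the vertices into five blocks and defines vectors $\hat z$ with the signs of $\hat\sigma$.

| block | vertex | on $N$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| 1 | $J$, for $J\in\mathcal{U}$ | $z^J$ | $\delta$ | $R$ |
| 1 | $J\alpha$, for $J\in\mathcal{U}$ | $z^J$ | $-\delta$ | $R$ |
| 2 | $J$, for $J\in\mathcal{L}$ | $z^J$ | $-R$ | $R$ |
| 3 | $J\beta$, for all $J$ | $z^{N\setminus J}$ | $-R$ | $-R$ |
| 4 | $J\alpha\beta$, for $J\in\mathcal{U}$ | $z^J$ | $R$ | $-R$ |
| 5 | $J\alpha$, for $J\in\mathcal{L}$ | $z^J$ | $R$ | $-\delta$ |
| 5 | $J\alpha\beta$, for $J\in\mathcal{L}$ | $z^J$ | $R$ | $\delta$ |

List the blocks from 1 to 5. Within blocks 1, 2, 4 and 5, follow the order $<$ of the sets $J$, and put the smaller vertex first if two have the same $J$. Within block 3, let $J\beta$ precede $K\beta$ if $N\setminus K<N\setminus J$.

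Let $X$ precede $X'$, and put $J=X\cap N$ and $K=X'\cap N$. By the table, a term for $\alpha$ or $\beta$ that occurs in $\langle X,X'\rangle$ is either $-R^2$ or $O(1/R)$. The terms for $N$ do not depend on $R$. We go through the possible pairs of blocks.

- For $(1,3)$, $(1,4)$, $(2,3)$ and $(2,4)$, the $\beta$-term is $-R^2$.
- For $(2,5)$, $(3,4)$ and $(3,5)$, the $\alpha$-term is $-R^2$.
- For $(1,2)$, $(1,5)$ and $(4,5)$, we have $J\in\mathcal{U}$ and $K\in\mathcal{L}$. The terms for $N$ add up to $\langle J,K\rangle<0$.
- Within one block and for $J\ne K$, the terms for $N$ add up to $\langle J,K\rangle<0$, or in block 3 to $\langle N\setminus K,N\setminus J\rangle<0$.
- Within one block and for $J=K$, the only term is $-\delta^2$.

So $\hat z$ is a certificate for large $R$.

If we only know that $<$ is admissible, we use the same table with $z^J=\sigma(J)$. Each of the five items still exhibits a negative term, so the new order is admissible. ∎

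We can now state the main result of this section.

**Theorem 6.1.** *For every sign system and every addressing, $\hat\sigma$ is an acyclic USO of dimension $|E|+d+2$ that has an admissible order, and hence property L. It is convex if and only if the sign system is solvable.*

*Proof.* Everything except the "only if" part follows from Lemmas 3.2, 6.2 and 6.3 and Theorem 1.1. So let $\hat z$ be a certificate for $\hat\sigma$, with an arbitrary order $\prec$.

In the directions of $N$, the vertices $N$ and $\{\beta\}$ both have the signs $\sigma(N)$. Admissibility therefore rules out $\{\beta\}\prec N$. Since $\prec$ extends inclusion, we get

$$J\ \preceq\ N\ \prec\ \{\beta\}\ \prec\ K\alpha\beta\qquad\text{for all }J,K\subseteq N.$$

If $J\in\mathcal{U}$ and $K\in\mathcal{L}$, the edges in directions $\alpha$ and $\beta$ are incoming at both $J$ and $K\alpha\beta$. Their terms in $\langle J,K\alpha\beta\rangle$ are thus positive, and dropping them leaves

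$$\sum_{j\in K\setminus J}\hat z^J_j\,\hat z^{K\alpha\beta}_j<0,\qquad J\in\mathcal{U},\ K\in\mathcal{L}. \tag{6.9}$$

The address $Z_u$ is owned by $u$. By (6.7), we therefore have

$$J_h:=Z_h\cup(D\setminus D_h)\in\mathcal{U},\qquad K_p:=Z_p\cup D_p\in\mathcal{L}.$$

Let $w_h\in\mathbb{R}^d$ agree with $-\hat z^{J_h}$ on $D_h$, let $w_p\in\mathbb{R}^d$ agree with $\hat z^{K_p\alpha\beta}$ on $D_p$, and let both vanish elsewhere. Their sign vectors are $\tau_h$ and $\tau_p$. If $p\in P_h$, then $Z_p\subseteq Z_h$, so $K_p\setminus J_h=D_p\cap D_h$. Now (6.9) says that $w_h^Tw_p>0$. ∎

*Proof of Theorem 1.2.* Introduce real variables $z^J_j$, and real variables $t_J$ that encode the order. A certificate exists if and only if the sign conditions can be satisfied together with

$$t_J>t_K\quad\text{or}\quad\langle J,K\rangle<0,\qquad\text{for all }J\ne K.$$

This formula has size polynomial in $2^n$, so the problem is in $\exists\mathbb{R}$.

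For hardness, apply Theorem 6.1 to the system of Lemma 5.1 and the addressing of Lemma 6.1. The cube has dimension $64\lceil\log_2|P|\rceil+5=O(\log r)$. It thus has polynomially many edges, and each of them can be oriented in polynomial time. ∎

Two particular choices of the sign system give the remaining claims of the introduction.

**Corollary 6.1.** *For every even $n\ge8$, there is an acyclic USO of the $n$-cube that has an admissible order but is not convex. For even $n\ge10$, it can be chosen such that all faces of dimension at most $n-6$ are convex.*

*Proof.* Let $r=n-4$, $d=2$ and $P=E=\mathbb{Z}_r$, with addresses $Z_t=\{t\}$. Give $t\in P$ the sign vector $(-1)^t(1,1)$. For each $t$, add a constraint $h_t$ on $\{t,t+1\}$ with sign vector $(-1)^{t+1}(1,-1)$. As in Lemma 5.1, $h_t$ can be satisfied exactly if $w_{t,1}/w_{t,2}<w_{t+1,1}/w_{t+1,2}$. These inequalities form a cycle, so $\hat\sigma$ is not convex.

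Deleting any one $h_t$ makes the system solvable and the orientation convex. Only the address $\{t,t+1\}$ changes its class. Hence the signs change only at vertices whose address is $\{t,t+1\}$ or, in the mirror image, its complement.

Now let $r\ge6$. A face of dimension at most $r-2$ fixes two coordinates $e,e'\in E$. Say that an address *splits* if it contains exactly one of them. This property is invariant under complementation, and either all or none of the addresses in the face have it. Some pair $\{t,t+1\}$ splits, and since $r\ge6$, another one contains neither $e$ nor $e'$. So we can delete some $h_t$ without changing the face. It is then a face of a convex USO, hence convex. ∎

**Corollary 6.2.** *For some $\gamma>0$ and infinitely many $n$, there is a convex USO of the $n$-cube for which every rational LP in Theorem 1.1(ii) has encoding length at least $2^{2^{\gamma n}}$.*

*Proof.* Goodman, Pollack and Sturmfels [9] construct configurations of $r+1$ points in general position, for arbitrarily large $r$, such that every integer configuration with the same triple orientations needs $2^{\Omega(r)}$ bits. Our reduction turns such a configuration into a convex USO of dimension $n=O(\log r)$. Suppose that this USO is inherited from an LP of encoding length $\lambda$. Call a rational number *short* if it has $\lambda^{O(1)}$ bits.

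By Cramer's rule, the USO of $f_\varepsilon$ is determined by the signs of polynomials in $\varepsilon$ with short coefficients. Cauchy's root bound thus provides a short $\varepsilon$ for which $f_\varepsilon$ induces the limiting USO. The minimizers and gradients in Lemma 2.1 come from systems of linear equations, so their entries are short. Consequently, a short $\delta$ suffices in Lemma 3.1, and we obtain a certificate with short entries.

The proofs of Theorem 6.1 and Lemma 5.1 turn this certificate into points $Q_0,\dots,Q_r$ with short coordinates. Clearing denominators gives an integer realization with $(r\lambda)^{O(1)}$ bits. It follows that $\lambda\ge2^{\Omega(r)}$, where $r\ge2^{\Omega(n)}$. ∎

## 7 Discussion

Gärtner and Schurr ask whether the Holt–Klee condition can help in finding the sink of an LP-induced USO. Theorem 1.1 puts a limit on one way of using such structure. A property that holds for LP-induced USOs and survives inheritance must hold for all convex USOs, including the recursively combed ones. Property L holds for all convex USOs by Lemmas 3.1 and 3.2. The Holt–Klee condition does not.

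The freedom to use nonquadratic objectives, or equivalently hidden variables, is essential to our proof of Theorem 1.2. Whether a USO is induced by a quadratic objective is a question about $O(n2^n)$ polynomials of degree at most $n$ in only $O(n^2)$ unknowns. Standard methods decide it in time $2^{O(n^3)}$ [15], which is quasipolynomial in the size of the cube. We do not know whether polynomial time is possible.

Two quantitative questions also remain open. The number of LP variables needed to obtain every convex USO of the $n$-cube lies between $\Omega(2^{n/3})$ and $O(n2^n)$. The smallest dimension in which an admissible order fails to guarantee convexity is at most 8, but we have not determined it.
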